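\documentclass[authoryear,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\begin{frontmatter}

\title{On the Sample Sizes at Which an Extensible Quadrature Rule Can Be Accurate}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the approximation of $\int\varphi\,\dd\mu$ by the average of $\varphi$ over the first $N$ points of one infinite sequence, for a smooth probability measure $\mu$ on a closed manifold. Sobol' and Owen observed that such a rule cannot be very accurate at two nearby values of $N$, since the points lying between them would form a quadrature rule that is too good to exist. We prove that this is the only obstruction. On a Sobolev class whose optimal randomized rate is $N^{-\gamma}$ with $\gamma>1$, some random sequence has error $\bigO(\varepsilon(N))$ if and only if $N\varepsilon(N)+M\varepsilon(M)\geq c(N-M)^{1-\gamma}$ for some $c>0$ and all $N>M\geq0$. When $\gamma\leq1$, the optimal rate is reached at every $N$. The function $\varepsilon$ is arbitrary and no logarithmic factor is lost. The sequences we obtain are unbiased, and on square integrable functions their variance is at most $1+\epsilon$ times that of Monte Carlo. We also show that every lacunary set of sample sizes admits a deterministic sequence which is rate optimal on that set for all Sobolev spaces of continuous functions at once. On the unit hypercube, the characterization extends to mixed smoothness up to logarithmic factors, and we give dimension-free bounds for weighted spaces.
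\end{abstract}

\end{frontmatter}

\section{Introduction}

We are interested in computing $I(\varphi):=\int_\X\varphi\,\dd\mu$ with a rule $I(P^N,\varphi)=N^{-1}\sum_{n=0}^{N-1}\varphi(x^n)$, where $P^N=\{x^n\}_{n=0}^{N-1}$ is made of the first $N$ terms of one infinite, possibly random, sequence. Such rules are called extensible, because no function evaluation is wasted when $N$ is increased. With independent points the root mean square error is of order $N^{-1/2}$ whatever $N$ is. On the unit hypercube, the scrambled $(t,s)$-sequences of \citet{Owen1995} reduce it to almost $N^{-3/2}$ for smooth integrands \citep{Owen1997}, and higher order digital constructions take advantage of further smoothness \citep{Dick2011,Goda2018}. These rates are obtained when $N$ is a power of the base. For unrestricted $N$, \citet{Gerber2015} shows that scrambled sequences still have a variance of order $o(N^{-1})$ on $L^2$, and a root mean square error of order $N^{-1}$ on smooth functions.

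Some loss at a general $N$ cannot be avoided. The difference between the sums over $P^N$ and over $P^M$ is a sum over $N-M$ points. Hence, if no rule with $n$ points has an error of smaller order than $n^{-\gamma}$, the errors $\err(N)$ of an extensible rule satisfy
\begin{equation}\label{eq:SO}
N\err(N)+M\err(M)\geq c\,(N-M)^{1-\gamma},\qquad N>M\geq0 .
\end{equation}
\citet{Sobol1998} used this argument with $N-M=1$ to rule out errors of order $o(N^{-1})$ at all $N$, and \citet{HKKN2012} extended it to arithmetic progressions. \citet{Owen2016} deduced from it that, for $\gamma>1$, the sizes at which a sequence is rate optimal must grow geometrically. We refer to \eqref{eq:SO} as the Sobol'--Owen constraint.

Much less is known about what the constraint leaves possible. For one prescribed size, equal-weight rules of optimal order exist on spheres and on closed manifolds \citep{BRV2013,BSSW2014,GG2021}, and \citet{Ercan2026} obtains unbiased ones on the hypercube. These point sets are not nested. Digital sequences are nested, but the sizes at which they perform well are dictated by divisibility, and the user cannot choose them. \citet{WuZhuang2026} construct nested point sets of optimal order on the sphere $\mathbb{S}^s$. For a Sobolev order $\alpha s$ with $\alpha\geq1$, their sizes satisfy $N_{k+1}\leq C(k+1)^{2\alpha-1}N_k$, and they leave open whether this growth can be reduced. Finally, \citet{HKKN2012} recover higher order rates at all $N$, but with unequal weights.

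In this paper we show that \eqref{eq:SO} describes all the restrictions. For Sobolev classes on a closed manifold with $\gamma>1$, a function of $N$ bounds the error of some random sequence, up to a constant, if and only if it satisfies the Sobol'--Owen constraint (Theorem \ref{thm:char}). The function may be as irregular as one wishes. The result follows from a variance bound (Theorem \ref{thm:main}), whose gain coefficients depend on $N$ through an effective sample size that can be prescribed in advance. In particular the necessary condition of \citet{Owen2016} is also sufficient, and we prove this converse for deterministic sequences too (Theorem \ref{thm:det}). Thus nested point sets of optimal order exist on the sphere with any prescribed sizes such that $\inf_kN_{k+1}/N_k>1$.

The sequences of Theorem \ref{thm:main} keep the properties that \citet{Gerber2015} establishes for scrambled sequences of arbitrary size. Their variance is $o(N^{-1})$ on $L^2$, is bounded by a dimension-free multiple of the Monte Carlo variance, and is $\bigO(N^{-2})$ for smooth integrands. Here the multiple is $1+\epsilon$, and the last bound holds down to the critical Sobolev order. For related bounds on the hypercube, with logarithmic factors but efficient algorithms, see \citet{BansalJiang2025} and \citet{EJJ2026}. Our results are existence theorems with large constants, and we do not propose a practical construction.

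Section \ref{sec:background} introduces the setting and states the constraint precisely. The variance bound and its consequences for Sobolev classes are in Section \ref{sec:res}. Section \ref{sec:cube} deals with the unit hypercube and Section \ref{sec:conc} summarizes the results. The longer proofs are collected in \ref{app}.

\section{Background}\label{sec:background}

Let $\X$ be a compact connected smooth Riemannian manifold of dimension $s\geq1$, without boundary, and let $\mu$ be a probability measure on $\X$ with a smooth positive density $\pi$. Examples are the sphere and the hypercube $[0,1)^s$ viewed as a torus. The operator $L=\Delta+\langle\nabla\log\pi,\nabla\cdot\rangle$ is self-adjoint on $L^2(\mu)$. We fix a real orthonormal basis $1,e_1,e_2,\dots$ such that $Le_j=-\ell_je_j$ and $0<\ell_1\leq\ell_2\leq\cdots$. Then $\int\langle\nabla e_j,\nabla e_k\rangle\dd\mu=\ell_j\delta_{jk}$. For $\varphi\in L^2(\mu)$ we write $\hat\varphi_j=\int\varphi e_j\dd\mu$ and $\sigma^2=\sum_{j\geq1}\hat\varphi_j^2$. The letters $c$ and $C$ denote positive constants that may change from line to line, $\N=\{0,1,\dots\}$ and $\N^*=\N\setminus\{0\}$.

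We use two classical estimates \citep[see, e.g.,][]{Hormander1968}:
\begin{equation}\label{eq:Weyl}
c\,j^{2/s}\leq\ell_j\leq C\,j^{2/s},\qquad \sum_{j:\,\ell_j\leq\Lambda}|\nabla e_j(x)|^2\leq C\Lambda^{1+s/2}\quad\text{for all }x\in\X,\ \Lambda>0 .
\end{equation}
The first is Weyl's law. The second is the dual form of the inequality $\|\nabla f\|_\infty\leq C\Lambda^{1/2+s/4}\|f\|_2$ on the span of $\{e_j:\ell_j\leq\Lambda\}$, which follows from elliptic regularity and the Gagliardo--Nirenberg inequality.

For $\alpha>0$ let $\|\varphi\|_\alpha^2=\sum_jj^{2\alpha}\hat\varphi_j^2$. By \eqref{eq:Weyl}, this is equivalent to the Sobolev norm of order $\alpha s$ of $\varphi-I(\varphi)$. Given a random sequence, we consider the randomized error and, for $\alpha>1/2$, the root mean square worst case error:
\begin{align*}
\err^{\mathrm{ran}}_\alpha(N)&=\sup_{\|\varphi\|_\alpha\leq1}\Big(\E\big|I(P^N,\varphi)-I(\varphi)\big|^2\Big)^{1/2},&\gamma&=\alpha+\tfrac12,\\
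\err^{\mathrm{wor}}_\alpha(N)&=\Big(\E\sup_{\|\varphi\|_\alpha\leq1}\big|I(P^N,\varphi)-I(\varphi)\big|^2\Big)^{1/2},&\gamma&=\alpha .
\end{align*}
The suprema are taken over smooth functions, and our upper bounds extend to the whole ball by density. We write $\err$ for either criterion, and $\gamma$ for the exponent displayed next to it. By convention $M\err(M)=0$ when $M=0$.

The next lemma combines the lower bound of \citet{Bakhvalov1959} \citep[see also][]{Brandolini2014} with the argument of \citet{Sobol1998} and \citet{Owen2016}. We include the proof for completeness.

\begin{lem}[Sobol'--Owen constraint]\label{lem:SO}
For both criteria there is a constant $c>0$, depending only on $(\X,\mu,\alpha)$, such that every random sequence satisfies \eqref{eq:SO}.
\end{lem}

\begin{proof}
Let $n=N-M$ and $\Sigma(f)=\sum_{i=M}^{N-1}\{f(x^i)-I(f)\}$. By the triangle inequality, it is enough to bound the norm of $\Sigma$ from below by $cn^{1-\gamma}$ in each criterion. Rescaling a bump function in one chart gives $2n$ smooth functions $0\leq b_i\leq1$ with disjoint supports, such that $I(b_i)\geq c/n$ and $|L^qb_i|\leq C_qn^{2q/s}$. If $f=\sum_i\zeta_ib_i$ with $|\zeta_i|\leq1$, then $\|f\|_\alpha\leq Cn^\alpha$, by \eqref{eq:Weyl} and H\"older's inequality. At least $n$ of the $b_i$ vanish at all the $n$ points. Taking $\zeta_i=1$ for these indices and $\zeta_i=0$ for the others gives $|\Sigma(f)|\geq cn$. Taking instead independent random signs gives $\E\,\Sigma(f)^2\geq cn$. It remains to divide $f$ by $Cn^\alpha$.
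\end{proof}

It is convenient to express the constraint without reference to $\gamma$. We say that $\rho:\N^*\to[1,\infty)$ is an \emph{admissible effective size} if
\begin{equation}\label{eq:adm}
\rho(N)\leq N\quad\text{for all }N\geq1,\qquad\min\{\rho(N),\rho(M)\}\leq N-M\quad\text{for all }N>M\geq1 .
\end{equation}
The constant function $1$ is admissible. So is the function which maps $N$ to the largest power of $b$ dividing $N$, and which describes digital sequences in base $b$. A set $\{N_1<N_2<\cdots\}\subset\N^*$ is \emph{lacunary} if $N_{k+1}\geq(1+\delta)N_k$ for some $\delta\in(0,1]$ and all $k$. The function equal to $\max(1,\delta N)$ on such a set, and to $1$ elsewhere, is admissible.

\section{Quadratures with a prescribed effective size}\label{sec:res}

\subsection{Error bounds}

Our variance bound involves positive weights $(\lambda_j)_{j\geq1}$, which specify how much effort is spent on each eigenfunction. We require that
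\begin{equation}\label{eq:A}
\sum_{j:\,\Lambda\leq\ell_j<2\Lambda}\frac{\lambda_j}{\ell_j}\,\langle\nabla e_j(x),v\rangle^2\leq|v|^2\qquad\text{for all }\Lambda>0,\ x\in\X,\ v\in T_x\X .
\end{equation}
Only one octave of the spectrum enters this condition at a time. By \eqref{eq:Weyl}, it holds for $\lambda_j=c/j$ with $c$ small enough, although these weights are not summable. Other choices are used in Section \ref{sec:cube}. The proof of the following theorem is in \ref{app:main}.

\begin{thm}\label{thm:main}
Assume \eqref{eq:A}, let $\rho$ be an admissible effective size and let $\epsilon\in(0,1]$. There is a random sequence $(x^n)_{n\geq0}$, each point of which has law $\mu$, such that for all $N\geq1$ and all $\varphi\in L^2(\mu)$,
\begin{equation}\label{eq:safe}
\var\big(I(P^N,\varphi)\big)\leq(1+\epsilon)\frac{\sigma^2}{N}
\end{equation}
and
\begin{equation}\label{eq:gain}
\var\big(I(P^N,\varphi)\big)\leq\frac1N\sum_{j\geq1}\Gamma_j(N)\,\hat\varphi_j^2,\quad
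\Gamma_j(N)=C_\epsilon\min\Big(1,\frac1{\lambda_jN}\Big)\exp\Big(-\frac{(\lambda_j\rho(N))^{1/3}}{21}\Big).
\end{equation}
The constant $C_\epsilon$ depends on $\epsilon$ only.
\end{thm}

The $\Gamma_j(N)$ play the role of the gain coefficients of scrambled nets. The minimum is available at every $N$ and is responsible for the $N^{-2}$ variance of smooth integrands. The exponential factor removes, almost entirely, the components with $1/\lambda_j$ much smaller than $\rho(N)$.

Let us describe the idea of the proof. We let the points diffuse on $\X$. Each of them follows the diffusion generated by $L$, and so keeps the law $\mu$. The noises that drive different points are correlated so as to cancel in the sums that we wish to keep small. Walks confined to the orthogonal complement of a set of constraints are a standard tool of discrepancy theory \citep{LovettMeka2015,BDG2019}, and we borrow this idea. Two difficulties are specific to our problem. First, a point may belong to constraints of every scale, and their total number per point is then unbounded. This is resolved by the heat flow: a constraint on $e_j$ matters only when the remaining time is close to $1/\ell_j$, which is why \eqref{eq:A} suffices. Second, the constraints are not always independent enough to be enforced together, and a union bound over the failures would cost logarithms. Instead we give up a few directions, chosen according to a quadratic loss, and we remove the dependence on the loss by duality.

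The first consequence of Theorem \ref{thm:main} concerns integrands with no smoothness, which may depend on the size of the rule.

\begin{cor}\label{cor:small}
In the set-up of Theorem \ref{thm:main}, if $\varphi_N\to\varphi$ in $L^2(\mu)$, then $\var\big(I(P^N,\varphi_N)\big)=o(N^{-1})$.
\end{cor}

\begin{proof}
The $\Gamma_j(N)$ are bounded by $C_\epsilon$ and tend to zero for each $j$. By dominated convergence, $N\var(I(P^N,\varphi))\to0$. The difference $\varphi_N-\varphi$ is handled by \eqref{eq:safe}.
\end{proof}

\subsection{Attainable error rates for smooth integrands}

We can now determine the attainable errors. In the statement below, $\varepsilon(N)=\infty$ means that nothing is required at the size $N$.

\begin{thm}\label{thm:char}
Let $\err$ be $\err^{\mathrm{ran}}_\alpha$ or $\err^{\mathrm{wor}}_\alpha$, with exponent $\gamma$.
\begin{enumerate}
\item Assume that $\gamma>1$ and let $\varepsilon:\N^*\to(0,\infty]$. The following statements are equivalent.
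\begin{enumerate}
\item For some random sequence and some $C$, $\err(N)\leq C\varepsilon(N)$ for all $N$.
\item For some $c>0$, $N\varepsilon(N)+M\varepsilon(M)\geq c(N-M)^{1-\gamma}$ for all $N>M\geq0$, the second term being zero when $M=0$.
\item For some admissible $\rho$ and some $C$, $N^{-1}\rho(N)^{1-\gamma}\leq C\varepsilon(N)$ for all $N$.
\end{enumerate}
More precisely, the sequence of Theorem \ref{thm:main} with $\lambda_j=c/j$ satisfies
\begin{equation}\label{eq:rate}
\err(N)\leq C\,\frac{\rho(N)^{1-\gamma}}{N}\qquad\text{for all }N,
\end{equation}
for both criteria and for every $\alpha$ such that $\gamma>1$, with $C=C(\X,\mu,\alpha,\epsilon)$.
\item Assume that $\gamma<1$, or that $\gamma=1$ and $\err=\err^{\mathrm{ran}}_{1/2}$. Then the same sequence has the optimal rate $\err(N)\leq CN^{-\gamma}$ for all $N$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\lambda_j=c/j$ and set $g_j=j^{-2\alpha}\min(N,j)\exp\{-c(\rho(N)/j)^{1/3}\}$. The rule is unbiased, so \eqref{eq:gain} gives
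$$
\err^{\mathrm{ran}}_\alpha(N)^2\leq\frac C{N^2}\sup_jg_j,\qquad
\err^{\mathrm{wor}}_\alpha(N)^2\leq\sum_jj^{-2\alpha}\var\big(I(P^N,e_j)\big)\leq\frac C{N^2}\sum_jg_j .
$$
Bounding the minimum by $j$, we get $\sup_jg_j\leq C\rho(N)^{1-2\alpha}$ if $\alpha>1/2$, and $\sum_jg_j\leq C\rho(N)^{2-2\alpha}$ if $\alpha>1$. This proves \eqref{eq:rate}, and that (c) implies (a). Bounding the exponential by $1$, we get $\sup_jg_j\leq N^{1-2\alpha}$ if $\alpha\leq1/2$, and $\sum_jg_j\leq CN^{2-2\alpha}$ if $1/2<\alpha<1$. This proves the second part, the rate being optimal by Lemma \ref{lem:SO} with $M=0$.

By Lemma \ref{lem:SO}, (a) implies (b). Assume (b) and let
$$
\rho(N)=\max\big\{1,\,(2N\varepsilon(N)/c)^{-1/(\gamma-1)}\big\}.
$$
For $N>M\geq1$, one of $N\varepsilon(N)$ and $M\varepsilon(M)$ is at least $(c/2)(N-M)^{1-\gamma}$, and the corresponding value of $\rho$ is at most $N-M$. The case $M=0$ gives $\rho(N)\leq N$. Hence $\rho$ is admissible, and $\rho(N)^{1-\gamma}\leq2N\varepsilon(N)/c$ by construction.
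\end{proof}

The only case left out is the worst case error with $\alpha=1$. There the constraint \eqref{eq:SO} is not the whole story, since on the circle every deterministic sequence has an error of at least $cN^{-1}\sqrt{\log N}$ for infinitely many $N$ \citep{Proinov1986}. The proof above gives in this case $\err^{\mathrm{wor}}_1(N)\leq CN^{-1}\sqrt{1+\log(N/\rho(N))}$.

Theorem \ref{thm:char} gives the exact price of a fine control of the sample size. Let $0=N_0<N_1<N_2<\cdots$ have non-decreasing gaps $d_k=N_k-N_{k-1}$, and let $\gamma>1$. The choice $\rho(N_k)=d_k$, with $\rho=1$ elsewhere, is admissible. It yields an error of order $d_k^{1-\gamma}/N_k$ at $N_k$, and of order $N^{-1}$ at all the other sizes. For instance, the best rate along the perfect squares is $N^{-(1+\gamma)/2}$. Asking for the optimal rate itself leads to the converse of the theorem of \citet{Owen2016}.

\begin{cor}\label{cor:lac}
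Let $\gamma>1$ and let $\mathcal N\subset\N^*$ be infinite. Some random sequence satisfies $\err(N)\leq CN^{-\gamma}$ for all $N\in\mathcal N$ if and only if $\mathcal N$ is lacunary.
\end{cor}

\begin{proof}
Sufficiency follows from \eqref{eq:rate} and the last example of Section \ref{sec:background}. Conversely, \eqref{eq:SO} applied to two consecutive elements of $\mathcal N$ gives $2CN_k^{1-\gamma}\geq c(N_{k+1}-N_k)^{1-\gamma}$, so that $N_{k+1}-N_k\geq c'N_k$.
\end{proof}

The arithmetic nature of the sizes is therefore irrelevant. One sequence can be rate optimal at all the sizes $\lceil1.01^k\rceil$, or at the first prime after each power of $2$. On the other hand, no sequence is rate optimal both at the powers of $2$ and at the powers of $10$, because $\log_210$ is irrational.

In Corollary \ref{cor:lac} the error is averaged over the randomization separately for each $N$. The next result, proved in \ref{app:det}, provides one deterministic sequence for all the prescribed sizes.

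\begin{thm}\label{thm:det}
Let $\mathcal N$ be lacunary. There is a deterministic sequence in $\X$ such that, for every $\alpha>1/2$, there is a constant $C_\alpha$ with
$$
\sup_{\|\varphi\|_\alpha\leq1}\big|I(P^N,\varphi)-I(\varphi)\big|\leq C_\alpha N^{-\alpha}\qquad\text{for all }N\in\mathcal N .
$$
\end{thm}

On the sphere, the sets $P^N$, $N\in\mathcal N$, are nested QMC designs of every strength in the sense of \citet{BSSW2014}. The ratio of two consecutive sizes can thus be bounded, and even kept arbitrarily close to $1$, in place of the factor $(k+1)^{2\alpha-1}$ of \citet{WuZhuang2026}. For $\alpha>1$, Corollary \ref{cor:lac} shows that the assumption on $\mathcal N$ cannot be weakened.

\section{Error rates on the unit hypercube}\label{sec:cube}

Let $\X=[0,1)^s$ be the flat torus with the uniform measure, and let $\hat\varphi(\bk)$, $\bk\in\mathbb Z^s$, be the Fourier coefficients of $\varphi$. We give the same weight $\lambda_\bk=\lambda_{-\bk}$ to the sine and to the cosine of frequency $\pm\bk$. These two functions together contribute at most $2\lambda_\bk|v|^2$ to \eqref{eq:A}. Hence Theorem \ref{thm:main} applies as soon as
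\begin{equation}\label{eq:At}
\sum_{\bk:\,\Lambda\leq|\bk|^2<2\Lambda}\lambda_\bk\leq1\qquad\text{for all }\Lambda>0 .
\end{equation}

We first consider dominating mixed smoothness. Let $\bar k=\prod_i\max(1,|k_i|)$ and $\|\varphi\|^2_{\alpha,\mathrm{mix}}=\sum_{\bk\neq0}\bar k^{2\alpha}|\hat\varphi(\bk)|^2$.

\begin{prop}\label{prop:mix}
For every admissible $\rho$ there is a random sequence of uniformly distributed points such that, for all $\alpha>1/2$, all $N$ and all $\varphi$,
$$
\var\big(I(P^N,\varphi)\big)\leq C_{\alpha,s}\,\frac{\rho(N)^{1-2\alpha}\,(1+\log\rho(N))^{2\alpha(s-1)}}{N^2}\,\|\varphi\|^2_{\alpha,\mathrm{mix}} .
$$
Conversely, for every random sequence and every $\alpha>1/2$ there is an admissible $\rho$ such that, for all $N$, the supremum of the mean square error over the unit ball is at least $c_\alpha N^{-2}\rho(N)^{1-2\alpha}$.
\end{prop}

\begin{proof}
If $\Lambda\leq|\bk|^2<2\Lambda$, then $\sqrt{\Lambda/s}\leq\max_i|k_i|\leq\sqrt{2\Lambda}$. On this shell the sum of $1/\bar k$ is therefore at most $C_s\log^{s-1}(e+\Lambda)$, and $1+\log\bar k\geq c_s\log(e+\Lambda)$. Hence \eqref{eq:At} holds with $1/\lambda_\bk=C_s\bar k(1+\log\bar k)^{s-1}$. Writing $y=1/\lambda_\bk\geq1$, we have $\bar k\geq cy(1+\log y)^{1-s}$. By \eqref{eq:gain}, the variance is at most $CN^{-2}\|\varphi\|^2_{\alpha,\mathrm{mix}}$ times
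$$
\sup_{y\geq1}\ y^{1-2\alpha}(1+\log y)^{2\alpha(s-1)}\exp\{-(\rho(N)/y)^{1/3}/21\},
$$
which gives the first claim. For the second one, restrict to functions of the first coordinate and apply Theorem \ref{thm:char} on the circle, with $\varepsilon=\err^{\mathrm{ran}}_\alpha$.
\end{proof}

For $\alpha=1$, periodicity is not needed. The map $x\mapsto(1-|2x_i-1|)_{i\leq s}$ preserves the uniform measure. Composition with it sends the functions on $[0,1]^s$ with square integrable mixed first derivatives into the periodic space of order one. For these integrands, which include those with a continuous mixed derivative of order $s$, we obtain a variance of order $N^{-3}(\log N)^{2(s-1)}$ on any prescribed lacunary set, and of order $N^{-2}$ at all the other sizes.

Since the constant in Theorem \ref{thm:main} does not depend on $\X$, we also get bounds that are uniform in the dimension. Given $\alpha>1/2$ and positive weights $(\eta_i)_{i\geq1}$, let $\omega_\bk=\prod_{i:k_i\neq0}\eta_i|k_i|^{-2\alpha}$ and $\|\varphi\|_\omega^2=\sum_{\bk\neq0}|\hat\varphi(\bk)|^2/\omega_\bk$.

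\begin{prop}\label{prop:weights}
Let $1/2\leq\beta<\alpha$ and $Z=\prod_{i=1}^s\big(1+2\zeta(\alpha/\beta)\,\eta_i^{1/(2\beta)}\big)$. For every admissible $\rho$ there is a random sequence of uniformly distributed points such that, for all $N$ and all $\varphi$,
$$
\var\big(I(P^N,\varphi)\big)\leq C_\beta\,Z^{2\beta}\,\frac{\rho(N)^{1-2\beta}}{N^2}\,\|\varphi\|_\omega^2 .
$$
The bound is uniform in $s$ when $\sum_i\eta_i^{1/(2\beta)}<\infty$.
\end{prop}

\begin{proof}
The weights $\lambda_\bk=\omega_\bk^{1/(2\beta)}/Z$ sum to one over $\mathbb Z^s$, so \eqref{eq:At} holds. It remains to use \eqref{eq:gain} with $\omega_\bk=(Z\lambda_\bk)^{2\beta}$ and $\lambda^{2\beta-1}\exp\{-(\lambda\rho)^{1/3}/21\}\leq C_\beta\rho^{1-2\beta}$.
\end{proof}

On a lacunary set this is a root mean square error of order $N^{-\beta-1/2}$. \citet{KKNU2019} reach this rate, up to an arbitrarily small loss in the exponent, with lattice rules whose number of points is random. Here the sizes are prescribed and the rules are nested.

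\section{Conclusion}\label{sec:conc}

For extensible equal-weight rules and Sobolev classes on a closed manifold, the effect of the sample size on the attainable error can be summarized as follows.
\begin{enumerate}
\item When the optimal rate is slower than $N^{-1}$, extensibility costs nothing and that rate is available at every $N$. For the randomized error, the same is true when the optimal rate is $N^{-1}$.
\item When the optimal rate is faster than $N^{-1}$, the attainable errors are, up to constants, exactly those which satisfy the Sobol'--Owen constraint.
\item In the latter case, the sets of sizes on which the optimal rate can be attained are the lacunary ones, for random and for deterministic sequences.
\item The random sequences can be taken unbiased, with a variance at most $1+\epsilon$ times that of Monte Carlo and of order $o(N^{-1})$ on $L^2$.
\end{enumerate}
We have not determined the attainable worst case errors at the critical smoothness, nor the exact logarithmic factors for mixed smoothness. We also do not know whether \eqref{eq:rate} holds for a deterministic sequence when $\rho$ is a general admissible function.

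\appendix

\section{Proofs}\label{app}

Throughout, $\epsilon\in(0,1]$ and $p=1+\epsilon$. Matrices are real, $\preceq$ is the order on symmetric matrices, $\|\cdot\|$ is the operator norm for matrices, and $H_+$ is the positive part of $H$. We write $\bz=(z^0,\dots,z^{M-1})$ for an element of $\X^M$. For a finitely supported sequence $h=(h_n)_{n\geq0}$ of centred functions on $\X$, we set $S(h)=\sum_nh_n(z^n)$ and $\|h\|^2=\sum_n\int h_n^2\,\dd\mu$. The sequence $(w(n)f)_{n\geq0}$ is denoted by $w\otimes f$.

\subsection{Correlated diffusions}\label{app:diff}

Let $\mathcal P_M$ be the set of the laws $\nu$ on $\X^M$ such that
\begin{equation}\label{eq:C}
\E_\nu\tr\exp\Big(H+\sum_nA_n(z^n)\Big)\leq\tr\exp\Big(H+\frac1p\sum_n\log\int e^{pA_n}\dd\mu\Big)
\end{equation}
for every symmetric matrix $H$, of any size, and all smooth functions $A_n$ with values in the symmetric matrices of that size. The set $\mathcal P_M$ is convex and weakly compact. Let $\nu\in\mathcal P_M$. Take $H=0$ and $A_n=rh_n$, with $h_n$ scalar, smooth and centred, and expand \eqref{eq:C} to the second order at $r=0$. We obtain $\E_\nu S(h)=0$, so that all the marginals of $\nu$ are equal to $\mu$, and
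\begin{equation}\label{eq:varp}
\E_\nu S(h)^2\leq p\|h\|^2 .
\end{equation}
Next, assume that $0\preceq A_n\preceq\Id/4$ and let $\bar A=\sum_n\int A_n\dd\mu$. On $[0,1/2]$ we have $e^{-y}\leq1-3y/4$ and $e^y\leq1+3y/2$. Since $\log B\preceq B-\Id$ and $\tr\exp$ is monotone, \eqref{eq:C} gives
\begin{equation}\label{eq:Ch}
\E_\nu\tr e^{H-\sum_nA_n(z^n)}\leq\tr e^{H-3\bar A/4},\qquad\E_\nu\tr e^{H+\sum_nA_n(z^n)}\leq\tr e^{H+3\bar A/2}.
\end{equation}

Let $\mathcal U(\bz)$ be the convex compact set of the symmetric operators $U$ on $\bigoplus_nT_{z^n}\X$ such that $0\preceq U\preceq p\,\Id$ and whose diagonal blocks are $U_{nn}=\Id$. For such a $U$, put
$$
\mathcal L_UF=\tr(U\nabla^2F)+\sum_n\langle\nabla\log\pi(z^n),\nabla_nF\rangle ,
$$
where $\nabla^2$ is the Riemannian Hessian on $\X^M$. If $F(\bz)=f(z^n)$, then $\mathcal L_UF=Lf(z^n)$. A \emph{control} on $[0,T]$ is a positive definite field $U(t,\bz)\in\mathcal U(\bz)$ which is smooth on each of finitely many closed intervals covering $[0,T]$. It defines a uniformly elliptic diffusion $(\bZ_t)_{0\leq t\leq T}$ on the compact manifold $\X^M$, with generator $\mathcal L_{U(t,\cdot)}$. We always start this diffusion from $\mu^{\otimes M}$.

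The next lemma is a matrix version of an inequality of \citet{CDP2015} for correlated Gaussian vectors. As in the independent case \citep{Tropp2012}, it relies on the theorem of \citet[Theorem 6]{Lieb1973}: for every symmetric $K$, the map $B\mapsto\tr\exp(K+\log B)$ is concave on the positive definite matrices.

\begin{lem}\label{lem:P}
For every control and every $t\in[0,T]$, the law of $\bZ_t$ belongs to $\mathcal P_M$.
\end{lem}

\begin{proof}
Let $\Phi=\tr\exp$. For $u\geq0$, let $B_n(u,\cdot)=e^{uL}(e^{pA_n})$, the semigroup acting on each entry, and $H_n=\log B_n$. Put
$$
\Xi(u,\bz)=H+\frac1p\sum_nH_n(u,z^n),\qquad F=\Phi(\Xi).
$$
Let $\partial_i$, $i\leq s$, be the derivatives along an orthonormal basis of the tangent space. Since $(L-\partial_u)B_n=0$, we have $(L-\partial_u)H_n=\sum_i\log''(B_n)[\partial_iB_n,\partial_iB_n]$. For $U\in\mathcal U(\bz)$, the chain rule gives
$$
(\mathcal L_U-\partial_u)F=\frac1p\sum_n\Phi'(\Xi)\big[(L-\partial_u)H_n\big]+\frac1{p^2}\sum_{n,i,n',i'}U_{ni,n'i'}\,\Phi''(\Xi)[\partial_iH_n,\partial_{i'}H_{n'}].
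$$
The function $\Phi$ is convex, so the array $\Phi''(\Xi)[\partial_iH_n,\partial_{i'}H_{n'}]$ is positive semi-definite. As $U\preceq p\,\Id$, the last term is at most $p^{-1}\sum_{n,i}\Phi''(\Xi)[\partial_iH_n,\partial_iH_n]$. Therefore
$$
(\mathcal L_U-\partial_u)F\leq\frac1p\sum_{n,i}\frac{\dd^2}{\dd r^2}\,\Phi\big(\Xi-H_n+\log(B_n+r\,\partial_iB_n)\big)\Big|_{r=0}\leq0
$$
by Lieb's theorem. It\^o's formula now gives $\E F(0,\bZ_t)\leq\int F(t,\cdot)\,\dd\mu^{\otimes M}$. The same inequality with $U=\Id$, integrated against $\mu^{\otimes M}$, shows that $u\mapsto\int F(u,\cdot)\,\dd\mu^{\otimes M}$ is non-decreasing. As $u\to\infty$, $F(u,\cdot)$ converges uniformly to the right-hand side of \eqref{eq:C}.
\end{proof}

We will define controls through pointwise requirements, using the following remark.

\begin{lem}\label{lem:sel}
On $[t_0,t_1]\times\X^M$, let $K_1,\dots,K_R$ be continuous fields of symmetric operators and let $\Psi_1,\dots,\Psi_R$ be continuous functions. Assume that at each point some $U\in\mathcal U(\bz)$ satisfies $\tr(UK_r)\leq\Psi_r$ for all $r$. Then, for every $\xi>0$, there is a smooth positive definite field $U(t,\bz)\in\mathcal U(\bz)$ such that $\tr(UK_r)\leq\Psi_r+\xi$ everywhere, for all $r$.
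\end{lem}

\begin{proof}
Extend the operator given at a point as a constant matrix in smooth orthonormal frames of the $M$ factors. It stays in $\mathcal U(\bz)$ and satisfies the inequalities up to $\xi/2$ in a neighbourhood. Glue these fields by a partition of unity, and take a convex combination with $\Id$ in which the latter has a small weight.
\end{proof}

Now let $\psi_a=w_a\otimes e_{j(a)}$, $a=1,\dots,D$, be an orthonormal family, with each $w_a$ supported in $\{0,\dots,M-1\}$. We abbreviate $e_a=e_{j(a)}$ and $\ell_a=\ell_{j(a)}$. Define $\phi=\phi(\bz):\R^D\to\bigoplus_nT_{z^n}\X$ by its blocks
$$
\phi_ny=\sum_ay_a\,w_a(n)\,\frac{\nabla e_a(z^n)}{\sqrt{\ell_a}} .
$$
By orthonormality,
\begin{equation}\label{eq:iso}
\sum_n\int\phi_n^\top\phi_n\,\dd\mu=\Id .
\end{equation}
Since $\mathcal L_US(\psi_a)=-\ell_aS(\psi_a)$, the process $Y_a(t)=e^{-\ell_a(T-t)}S(\psi_a)(\bZ_t)$ is a martingale under any control. Its terminal value is $S(\psi_a)(\bZ_T)$. With $u=T-t$, its matrix of quadratic variations is
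\begin{equation}\label{eq:QV}
\dd\langle Y\rangle_t=D_u\,\phi^\top U\phi\,D_u\,\dd t,\qquad D_u=\mathrm{diag}\big(\sqrt{2\ell_a}\,e^{-\ell_au}\big).
\end{equation}
Moreover $Y(0)\to0$ as $T\to\infty$, uniformly in the initial configuration.

\subsection{Choice of the correlations}\label{app:key}

The following lemma is the main step of the proofs. The construction of $U$ from a projection with small diagonal is adapted from \citet{Saunderson2012}.

\begin{lem}\label{lem:key}
Let $\mathcal A\subset\{1,\dots,D\}$, let $\theta_a\geq1$ for $a\in\mathcal A$, and let $\Theta=\mathrm{diag}(\theta_a)$ act on $\R^{\mathcal A}\subset\R^D$. Assume that
\begin{equation}\label{eq:lev}
\sum_{a\in\mathcal A}\theta_a\,w_a(n)^2\,\frac{\langle\nabla e_a(x),v\rangle^2}{\ell_a}\leq\frac\epsilon{12}|v|^2\qquad\text{for all }n,\ x,\ v .
\end{equation}
Let $W_1\subset\dots\subset W_R$ be $\Theta$-invariant subspaces of $\R^{\mathcal A}$, let $J_r$ be the orthogonal projection onto $W_r$, and let $\tau_r=\tr(J_re^{-\Theta/4})$. Then there are continuous functions $\Psi_r\geq0$ on $\X^M$ with the following properties.
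\begin{enumerate}
\item For every $\bz$, some $U\in\mathcal U(\bz)$ satisfies $\tr(U\phi J_r\phi^\top)\leq\Psi_r(\bz)$ for all $r$.
\item For every $\nu\in\mathcal P_M$, $\E_\nu\Psi_r\leq8\tau_r$.
\item If in addition $\sum_{a\in\mathcal A}\theta_aw_a(n)^2|\nabla e_a(x)|^2/\ell_a\leq1/4$ for all $n$ and $x$, then $\E_\nu(\Psi_r-8\tau_r)_+\leq8$ for every $\nu\in\mathcal P_M$.
\end{enumerate}
\end{lem}

\begin{proof}
We view $G_r=J_r\phi^\top\phi J_r$, $\Theta_r=\Theta|_{W_r}$ and $A_n=\Theta_r^{1/2}J_r\phi_n^\top\phi_nJ_r\Theta_r^{1/2}$ as operators on $W_r$. By \eqref{eq:lev} and \eqref{eq:iso}, $0\preceq A_n\preceq(\epsilon/12)\Id$ and $\sum_n\int A_n\dd\mu=\Theta_r$. Put
$$
H_r^-=\Theta_r^{1/2}\big(\tfrac12\Id-G_r\big)\Theta_r^{1/2}=\tfrac12\Theta_r-\sum_nA_n,\qquad
H_r^+=\Theta_r^{1/2}(G_r-2\,\Id)\Theta_r^{1/2}=\sum_nA_n-2\Theta_r .
$$
With $f(H)=\log\det(\Id+e^H)$, we define $\Psi_r=6f(H_r^-)+2f(H_r^+)$.

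To prove the first property, fix $\bz$ and consider the quadratic form $q(y)=|\phi y|^2-|y|^2/2$. Choose successively $K_1\subset\dots\subset K_R$ such that $K_r$ is maximal among the subspaces of $W_r$ on which $q$ is positive definite. By maximality, $q\leq0$ on the $q$-orthogonal complement of $K_r$ in $W_r$. By Sylvester's law of inertia, the codimension $n_r$ of $K_r$ in $W_r$ is thus the number of non-negative eigenvalues of $\frac12\Id-G_r$, which is also that of $H_r^-$. Hence $n_r\log2\leq f(H_r^-)$.

Let $\Pi$ be the orthogonal projection onto $\phi K_R$. For $y\in K_R$, \eqref{eq:lev} and $\Theta\succeq\Id$ give $|\phi_ny|^2\leq(\epsilon/12)|y|^2\leq(\epsilon/6)|\phi y|^2$. Therefore $\|\Pi_{nn}\|\leq\epsilon/6$ for all $n$. For a symmetric block diagonal operator $V$, let $\mathcal T(V)$ be the block diagonal part of $(\Id-\Pi)V(\Id-\Pi)$. The $n$-th block of $V-\mathcal T(V)$ is
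$$
\Pi_{nn}V_{nn}+V_{nn}\Pi_{nn}-(\Pi V\Pi)_{nn},
$$
and each of these three terms has norm at most $\|\Pi_{nn}\|\|V\|$. Hence $\|V-\mathcal T(V)\|\leq(\epsilon/2)\|V\|$. By the Neumann series, the equation $\mathcal T(V)=\Id$ has a solution with $\|V-\Id\|\leq\epsilon$. The operator $U=(\Id-\Pi)V(\Id-\Pi)$ then belongs to $\mathcal U(\bz)$ and satisfies $U\preceq p(\Id-\Pi)$.

The operator $G'_r=J_r\phi^\top(\Id-\Pi)\phi J_r$ on $W_r$ satisfies $0\preceq G_r'\preceq G_r$ and vanishes on $K_r$, so its rank is at most $n_r$. Taking the trace of $G_r$ on the range of $G'_r$, we get
$$
\tr G_r'\leq2n_r+\tr(G_r-2\,\Id)_+ .
$$
Moreover $G_r-2\,\Id\preceq\Theta_r^{-1/2}(H_r^+)_+\Theta_r^{-1/2}$ and $\Theta_r\succeq\Id$, so that $\tr(G_r-2\,\Id)_+\leq\tr(H_r^+)_+\leq f(H_r^+)$. Since $p\leq2$ and $4/\log2<6$, we conclude that $\tr(U\phi J_r\phi^\top)\leq p\tr G'_r\leq\Psi_r$.

The second property follows from $f(H)\leq\tr e^H$ and \eqref{eq:Ch}, which give $\E_\nu f(H_r^-)\leq\tr e^{-\Theta_r/4}=\tau_r$ and $\E_\nu f(H_r^+)\leq\tr e^{-\Theta_r/2}\leq\tau_r$.

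For the third property, let $\tilde H$ denote the extension of a symmetric operator $H$ to a derivation of the exterior algebra of $W_r$. The map $H\mapsto\tilde H$ is linear, and the eigenvalues of $\tilde H$ are the sums of the eigenvalues of $H$ over all subsets. Thus $\tr e^{\tilde H}=e^{f(H)}$, and $0\preceq\tilde A_n\preceq(\tr A_n)\Id\preceq\Id/4$. Applying \eqref{eq:Ch} to the $\tilde A_n$ yields $\E_\nu e^{f(H_r^\pm)}\leq e^{f(-\Theta_r/4)}\leq e^{\tau_r}$. As $y_+\leq e^y$, it follows that $\E_\nu(f(H_r^\pm)-\tau_r)_+\leq1$.
\end{proof}

We deduce a general existence result, in which the sum in \eqref{eq:lev} only involves the constraints that matter at a given time scale $u$.

\begin{prop}\label{prop:gen}
Let $\psi_a=w_a\otimes e_a$, $a\geq1$, be an orthonormal family, with each $w_a$ finitely supported and each $e_a$ one of the eigenfunctions. Let $\theta_a\in\N^*$ and
$$
\mathcal A(u)=\{a:\ |\log_2(\ell_au)|\leq\theta_a\}.
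$$
Assume that \eqref{eq:lev} holds with $\mathcal A=\mathcal A(u)$ for every $u>0$. Then there is a law on $\X^\N$, with all marginals equal to $\mu$, under which \eqref{eq:varp} holds and, for every finitely supported $(y_a)$,
\begin{equation}\label{eq:gen}
\E\,S\Big(\sum_ay_a\psi_a\Big)^2\leq600\sum_ae^{-\theta_a/8}\,y_a^2 .
\end{equation}
\end{prop}

\begin{proof}
We first keep $\psi_1,\dots,\psi_D$ only, and take $M\geq D$ such that their supports lie in $\{0,\dots,M-1\}$. Let $\mathbf S=(S(\psi_a))_{a\leq D}$ and $\Sigma=\mathrm{diag}(600e^{-\theta_a/8})$. We claim that, for every $Q\succeq0$,
\begin{equation}\label{eq:claim}
\inf_{\nu\in\mathcal P_M}\E_\nu\,\mathbf S^\top Q\,\mathbf S\leq\tr(Q\Sigma).
\end{equation}
Let $Q_u=D_uQD_u$ and consider the continuous function
$$
\Psi(u,\bz)=\min_{U\in\mathcal U(\bz)}\tr(U\phi Q_u\phi^\top).
$$

Fix $u>0$ and $\nu\in\mathcal P_M$. Let $J_{(0)}$ be the coordinate projection on the indices outside $\mathcal A(u)$. For $\theta\geq1$, let $J_{(\theta)}$ be the one on the indices $a\in\mathcal A(u)$ such that $\theta_a=\theta$. Since $\frac12+\sum_{\theta\geq1}\frac1{2\theta(\theta+1)}=1$, the Cauchy--Schwarz inequality gives $Q_u\preceq Q'+Q''$, where
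$$
Q'=\sum_{\theta\geq1}2\theta(\theta+1)\,J_{(\theta)}Q_uJ_{(\theta)},\qquad Q''=2J_{(0)}Q_uJ_{(0)} .
$$
On $\R^{\mathcal A(u)}$ the matrix $Q'$ commutes with $\Theta$. Order a common orthonormal eigenbasis so that the eigenvalues $q_r$ of $Q'$ decrease, and let $W_r$ be the span of the first $r$ vectors. Then $Q'=\sum_r(q_r-q_{r+1})J_r$, with the convention that the list of the $q_r$ is followed by $0$. With the operator $U$ of Lemma \ref{lem:key} we obtain
$$
\Psi(u,\bz)\leq\sum_r(q_r-q_{r+1})\Psi_r(\bz)+p\tr(\phi^\top\phi\,Q'').
$$
By the second part of that lemma and \eqref{eq:iso},
\begin{align*}
\E_\nu\Psi(u,\cdot)&\leq8\tr(Q'e^{-\Theta/4})+2\tr Q''\\
&=\sum_aQ_{aa}\,2\ell_ae^{-2\ell_au}\Big\{16\,\theta_a(\theta_a+1)e^{-\theta_a/4}\,\one_{a\in\mathcal A(u)}+4\cdot\one_{a\notin\mathcal A(u)}\Big\}.
\end{align*}
The probability density $2\ell_ae^{-2\ell_au}$ gives a mass of at most $2^{1-\theta_a}+\exp(-2^{\theta_a+1})\leq3\cdot2^{-\theta_a}$ to the set $\{u:a\notin\mathcal A(u)\}$. Also $16\theta(\theta+1)e^{-\theta/4}+12\cdot2^{-\theta}\leq600e^{-\theta/8}$ for all $\theta\in\N^*$. Hence the last bound, which does not depend on $\nu$, has an integral over $u\in(0,\infty)$ of at most $\tr(Q\Sigma)$.

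By Lemma \ref{lem:sel}, there is a control on $[0,T]$ such that $\tr(U\phi Q_{T-t}\phi^\top)\leq\Psi(T-t,\cdot)+T^{-2}$. By Lemma \ref{lem:P}, the law of $\bZ_t$ is in $\mathcal P_M$ for all $t$. Thus \eqref{eq:QV} gives
$$
\E\,\mathbf S(\bZ_T)^\top Q\,\mathbf S(\bZ_T)\leq\E\,Y(0)^\top Q\,Y(0)+\tr(Q\Sigma)+T^{-1},
$$
and \eqref{eq:claim} follows on letting $T\to\infty$.

The set $\{\E_\nu\mathbf S\mathbf S^\top:\nu\in\mathcal P_M\}$ is convex and compact. If it were disjoint from the closed convex set $\{B:B\preceq\Sigma\}$, a linear form $B\mapsto\tr(QB)$ would separate the two sets strictly. This form would be bounded above on the second set, which forces $Q\succeq0$ and contradicts \eqref{eq:claim}. Hence $\E_\nu\mathbf S\mathbf S^\top\preceq\Sigma$ for some $\nu\in\mathcal P_M$.

Finally, extend $\nu$ to $\X^\N$ by independent points with law $\mu$, and let $D\to\infty$. Since $\X^\N$ is compact, a subsequence of these laws converges weakly. The marginals, \eqref{eq:gen} and \eqref{eq:varp} for smooth $h$ all pass to the limit. As the marginals are $\mu$, \eqref{eq:varp} extends to square integrable $h_n$ by density.
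\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We begin by embedding the sizes with a large effective size into a hierarchy of grids. For $m\geq0$, let $\mathcal R_m=\{0\}\cup\{N:\rho(N)\geq2^m\}$. These sets decrease with $m$. By \eqref{eq:adm}, $\mathcal R_m$ is $2^m$-separated, meaning that two of its elements are at a distance of at least $2^m$. Set $\mathcal N_0=\N$. For $m\geq1$, let $\mathcal N_m$ be a maximal $2^m$-separated subset of $\mathcal N_{m-1}$ containing $\mathcal R_m$. By maximality, every point of $\mathcal N_{m-1}$ is at a distance less than $2^m$ from $\mathcal N_m$. Hence every $N\in\N$ is at a distance less than $2^{m+1}$ from $\mathcal N_m$.

Let $\Pi_m$ be the orthogonal projection of $\ell^2(\N)$ onto the sequences that are constant on each interval $[N,N')$, where $N<N'$ are consecutive points of $\mathcal N_m$. Then $\Pi_0=\Id$, the projections decrease strongly to zero, and the diagonal entries of $\Pi_m$ are at most $2^{-m}$. The range of $\Pi_m-\Pi_{m+1}$ has an orthonormal basis $\mathcal B_m$ made of finitely supported sequences, and
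\begin{equation}\label{eq:diag}
\sum_{w\in\mathcal B_m}w(n)^2\leq2^{-m}\qquad\text{for all }n .
\end{equation}

Let $k_0=\lceil180/\epsilon\rceil$ and $y_{jm}=\lambda_j2^m$. We apply Proposition \ref{prop:gen} to the family of the $w\otimes e_j$ such that $w\in\mathcal B_m$ and $y_{jm}\geq k_0^3$, with the weights $\theta=\lfloor y_{jm}^{1/3}\rfloor$. To check its assumption, fix $u>0$ and let $q=\lfloor\log_2(\ell_ju)\rfloor$. An element $w\otimes e_j$ of $\mathcal A(u)$ has $|q|\leq\theta$, and thus $y_{jm}\geq\max(k_0,|q|)^3$. By \eqref{eq:diag}, the sum of $\theta\,w(n)^2$ over the elements of $\mathcal A(u)$ with a given $j$ is at most
$$
\lambda_j\sum_{m:\ y_{jm}\geq\max(k_0,|q|)^3}y_{jm}^{-2/3}\leq\frac{3\lambda_j}{\max(k_0,|q|)^2}.
$$
The indices $j$ with a given value of $q$ form one octave of the spectrum. By \eqref{eq:A}, the left-hand side of \eqref{eq:lev} is therefore at most
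$$
3|v|^2\sum_{q\in\mathbb Z}\max(k_0,|q|)^{-2}\leq\frac{15}{k_0}|v|^2\leq\frac\epsilon{12}|v|^2 .
$$

Let $(x^n)_{n\geq0}$ have the law given by Proposition \ref{prop:gen}. By \eqref{eq:varp}, $S$ extends continuously to all sequences of centred functions with $\|h\|<\infty$, and \eqref{eq:gen} extends to square summable coefficients. Let $h=\one_{[0,N)}\otimes(\varphi-I(\varphi))$, so that $S(h)=N\{I(P^N,\varphi)-I(\varphi)\}$. The bound \eqref{eq:safe} is \eqref{eq:varp} applied to $h$.

To prove \eqref{eq:gain}, let $b_m=\|(\Pi_m-\Pi_{m+1})\one_{[0,N)}\|^2$. For $N'\in\mathcal N_{m+1}$, the sequence $\one_{[0,N')}$ is in the kernel of $\Pi_m-\Pi_{m+1}$. Hence $b_m$ is at most the distance from $N$ to $\mathcal N_{m+1}$, and
\begin{equation}\label{eq:bm}
\sum_mb_m=N,\qquad b_m\leq2^{m+2},\qquad b_m=0\quad\text{if }2^{m+1}\leq\rho(N).
\end{equation}
Decompose $h$ into its projection on the closed span of the family and a remainder. We apply \eqref{eq:gen} to the former and \eqref{eq:varp} to the latter, which gives
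\begin{align*}
\E S(h)^2&\leq1200\sum_{j,m:\ y_{jm}\geq k_0^3}\hat\varphi_j^2\,b_m\,e^{-\lfloor y_{jm}^{1/3}\rfloor/8}+4\sum_{j,m:\ y_{jm}<k_0^3}\hat\varphi_j^2\,b_m\\
&\leq C_\epsilon\sum_j\hat\varphi_j^2\sum_mb_m\exp\big(-y_{jm}^{1/3}/8\big).
\end{align*}
If $b_m\neq0$, then $y_{jm}>\lambda_j\rho(N)/2$, and so
$$
\exp\big(-y_{jm}^{1/3}/8\big)\leq\exp\big(-y_{jm}^{1/3}/16\big)\exp\big(-(\lambda_j\rho(N))^{1/3}/21\big).
$$
By \eqref{eq:bm}, $\sum_mb_m\exp(-y_{jm}^{1/3}/16)$ is bounded both by $N$ and by
$$
\frac4{\lambda_j}\sum_my_{jm}\exp\big(-y_{jm}^{1/3}/16\big)\leq\frac C{\lambda_j},
$$
where $C$ is an absolute constant. This proves \eqref{eq:gain}. \qed

\subsection{Proof of Theorem \ref{thm:det}}\label{app:det}

We take $\epsilon=1$ and write $\mathcal N=\{N_1<N_2<\cdots\}$. The constants may depend on $\X$, $\mu$ and $\mathcal N$. We construct a random sequence of which almost every realization has the required property.

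Let $v_k=N_k^{-1}\one_{[0,N_k)}-N_{k+1}^{-1}\one_{[0,N_{k+1})}$. These sequences are orthogonal in $\ell^2(\N)$, and $\|v_k\|^2=N_k^{-1}-N_{k+1}^{-1}$ lies in $[c/N_k,1/N_k]$ by lacunarity. Hence $w_k=v_k/\|v_k\|$ satisfies $w_k(n)^2\leq C/N_k$. For $k\geq1$ and $i\geq0$, the \emph{block} $B=(k,i)$ is the family $\{w_k\otimes e_j:2^i\leq j<2^{i+1}\}$. Let $J_B$ be the corresponding coordinate projection. For a constant $K\geq1$ to be chosen, put
$$
y_B=\frac{N_k}{2^i},\qquad\theta_B=\lfloor y_B^{1/3}\rfloor\one_{y_B\geq K},\qquad m_B=2^ie^{-\theta_B/8},\qquad\mathcal S_B=\sum_{2^i\leq j<2^{i+1}}S(w_k\otimes e_j)^2 .
$$
By \eqref{eq:Weyl}, the eigenvalues of the block are comparable to $\Lambda_i=2^{2i/s}$, and
\begin{equation}\label{eq:trB}
\tr(\phi_nJ_B\phi_n^\top)\leq C2^iw_k(n)^2\leq C/y_B .
\end{equation}

We say that $B$ is \emph{active} at time $u$ if $\theta_B\geq1$ and $|\log_2(\Lambda_iu)|\leq\theta_B$. At a given time, at most $C2^{q/3}$ active blocks satisfy $2^q\leq y_B<2^{q+1}$. Indeed, there are at most $C2^{q/3}$ possible values of $i$ and, by lacunarity, a bounded number of values of $k$ for each of them. It follows that, uniformly in $u$,
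\begin{equation}\label{eq:act}
\sum_{B\text{ active}}\frac{\theta_B}{y_B}\leq CK^{-1/3},\qquad\sum_{B\text{ active}}e^{-\theta_B/8}\leq C .
\end{equation}
In view of \eqref{eq:trB} and \eqref{eq:act}, we can fix $K$ so that both assumptions of Lemma \ref{lem:key} hold for the union of the active blocks, with the weights $\theta_B$.

For the moment we keep only the blocks with $k,i\leq D$, and we take $M=N_{D+1}$. At time $u$, order the active blocks by increasing value of $m_B$, and let $W_B$ be the span of the coordinates of $B$ and of its predecessors. The quantity $\tau$ that Lemma \ref{lem:key} attaches to $W_B$ is
$$
\sum_{B'\text{ up to }B}m_{B'}\,e^{-\theta_{B'}/8}\leq Cm_B ,
$$
by \eqref{eq:act}. The lemma thus provides functions $\Psi_B(u,\cdot)$ such that, for all $\nu\in\mathcal P_M$,
\begin{equation}\label{eq:PsiB}
\E_\nu\Psi_B\leq Cm_B,\qquad\E_\nu(\Psi_B-Cm_B)_+\leq8 .
\end{equation}
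For an inactive block we set $\Psi_B=C2^i$, which by \eqref{eq:trB} bounds $\tr(U\phi J_B\phi^\top)$ for every $U\in\mathcal U(\bz)$. The set of the active blocks changes finitely many times. By Lemmas \ref{lem:key} and \ref{lem:sel}, there is a control on $[0,T]$ such that, for all the blocks at once,
$$
\tr(U\phi J_B\phi^\top)\leq\Psi_B(T-t,\cdot)+m_B .
$$

Let $Y_B$ be the part of the martingale $Y$ indexed by $B$, and take $T$ so large that $|Y_B(0)|^2\leq m_B$ for all $B$. By It\^o's formula,
$$
\mathcal S_B(\bZ_T)=|Y_B(0)|^2+V_B+\mathcal M_B,\qquad V_B=\tr\langle Y_B\rangle_T,\qquad\mathcal M_B=2\int_0^TY_B\cdot\dd Y_B .
$$
On the block, the entries of $D_u^2$ are at most $g_i(u)=C\Lambda_ie^{-c\Lambda_iu}$. The integral of $g_i$ over $(0,\infty)$ is at most $C$, and its integral over the times at which $B$ is inactive is at most $C2^{-\theta_B}$. Since $2^{i-\theta_B}\leq m_B$, \eqref{eq:QV}, \eqref{eq:PsiB} and Lemma \ref{lem:P} give
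$$
\E V_B\leq Cm_B,\qquad\E(V_B-Cm_B)_+\leq C .
$$
In particular $\E\,\mathcal S_B\leq Cm_B\leq C2^i$.

We now bound $\mathcal M_B$. Let $G_B=J_B\phi^\top\phi J_B$, viewed as a matrix of size $2^i$. By \eqref{eq:trB}, it is the sum over $n$ of positive semi-definite matrices with norm at most $R=C/y_B$. Apply \eqref{eq:Ch} to these matrices divided by $4R$, and then Jensen's inequality. This gives
$$
\E_\nu\|G_B\|\leq\tfrac32+4Ri\log2\qquad\text{for all }\nu\in\mathcal P_M .
$$
By \eqref{eq:QV}, $\dd\langle\mathcal M_B\rangle_t\leq8g_i(T-t)\|G_B\|\,|Y_B|^2\dd t$. The inequalities of Burkholder--Davis--Gundy, Cauchy--Schwarz and Doob then yield
$$
\E|\mathcal M_B|\leq C\,(\E\,\mathcal S_B)^{1/2}\Big(\int_0^Tg_i(T-t)\,\E\|G_B(\bZ_t)\|\,\dd t\Big)^{1/2}\leq C2^{i/2}(1+i/y_B)^{1/2}.
$$
Altogether, for a constant $C_1$ which does not depend on $B$ or $D$,
\begin{equation}\label{eq:excess}
\E(\mathcal S_B-C_1m_B)_+\leq C\min\big\{m_B,\ 2^{i/2}(1+i/y_B)^{1/2}\big\}.
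\end{equation}
Letting $D\to\infty$ as in the proof of Proposition \ref{prop:gen}, we obtain a random sequence which satisfies \eqref{eq:varp}, and \eqref{eq:excess} for every block.

Let $t_B=e^{-\theta_B/32}\{1+(\log_2(1/y_B))_+\}^2$. We claim that
\begin{equation}\label{eq:sum}
\sum_B\frac{\E(\mathcal S_B-C_1m_B)_+}{2^it_B}<\infty .
\end{equation}
If $y_B\geq1$, we bound the minimum in \eqref{eq:excess} by the geometric mean. The general term is then at most $C2^{-i/4}(1+i)^{1/4}e^{-\theta_B/32}$. Its sum over $k$ is at most $C2^{-i/4}(1+i)^{1/4}$ by lacunarity, and this is summable over $i$. If $y_B<1$, we use the second term of the minimum, together with $1+i\leq(1+\log_2N_k)(1+\log_2(1/y_B))$. The general term is then at most
$$
C\Big(\frac{1+\log_2N_k}{N_k}\Big)^{1/2}\{1+\log_2(1/y_B)\}^{-3/2},
$$
which is summable over $i$ and then over $k$. This proves \eqref{eq:sum}.

Since $m_B\leq2^it_B$, there is almost surely a finite $C_2$ such that $\mathcal S_B\leq C_22^it_B$ for all $B$. By \eqref{eq:varp}, $\sum_k\E\,I(P^{N_k},e_j)^2<\infty$, so that almost surely $I(P^{N_k},e_j)\to0$ for all $j$. Fix a realization with these two properties, and let $\alpha>1/2$. If $\varphi$ is a finite linear combination of the $e_j$ with $\|\varphi\|_\alpha\leq1$, the Cauchy--Schwarz inequality gives
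$$
S(w_k\otimes\varphi)^2\leq\sum_{i\geq0}2^{-2\alpha i}\mathcal S_{(k,i)}\leq C_2N_k^{1-2\alpha}\sum_{i\geq0}y_{(k,i)}^{2\alpha-1}\,t_{(k,i)}\leq C_\alpha N_k^{1-2\alpha}.
$$
Consequently,
$$
|I(P^{N_k},\varphi)|=\Big|\sum_{k'\geq k}\|v_{k'}\|\,S(w_{k'}\otimes\varphi)\Big|\leq C_\alpha\sum_{k'\geq k}N_{k'}^{-\alpha}\leq C_\alpha N_k^{-\alpha}.
$$
For $\alpha>1/2$, the eigenfunction expansion of any $\varphi$ with $\|\varphi\|_\alpha<\infty$ converges uniformly, by the Sobolev embedding. The bound therefore holds on the whole unit ball. \qed

\end{document}
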